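\documentclass{amsart}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\N}{\mathbb N}
\newcommand{\D}{\mathcal D}

\begin{document}

\title[Smoothness, oscillation and undecidability]
{Smoothness, oscillation and undecidability\\ in the Remez method for proving inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Banjac, Makragi\'c and Male\v sevi\'c argued from Wang's undecidability theorem that a method for proving inequalities by the Remez algorithm is in general only a heuristic. We study how far this objection extends. Let $\D_r$ be the Denjoy--Carleman class on $[0,1]$ with weight $\log n\cdots\log_{r-1}n\,(\log_r n)^2$, where $\log_j$ is the iterated logarithm. In each $\D_r$ we construct elementary functions $g_k$, with $g_k(0)=g_k(1)=1$, for which no algorithm can distinguish $|g_k-1|\le2^{-k}$ from $\min g_k\le-2^k$, or estimate the minimax error. In the opposite direction, we prove that every elementary function lying in all the $\D_r$ is analytic, and that every elementary germ in a Hardy field has a formula whose sines have bounded arguments. It follows that, if Schanuel's conjecture holds, signs are decidable and minimax errors are computable for formulas with rational constants whose values lie in all the $\D_r$.
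\end{abstract}

\maketitle

The subject of this article is the undecidability found in \cite[Theorem 2.1]{BMM} in the method of \cite{Mal}. We strengthen that result to functions which are almost quasianalytic. We then show, assuming Schanuel's conjecture, that their smoothness cannot be raised further in the logarithmico-exponential scale.

\section{Mathematical background of the method and of its decision problems}

We work on the segment $[0,1]$. To prove $f\ge0$, the method of \cite{Mal} divides $f$ by powers of $x$ and $1-x$ so that the quotient $g$ has positive limits $\alpha$ and $\beta$ at the end-points. The Remez algorithm then supplies a polynomial $P$ and a numerical value $\delta$ for the minimax error
\[
E_n(g)=\min_{\deg P\le n}\ \max_{[0,1]}|g-P|.
\]
The inequality follows if $|g-P|\le\delta$ and $P-\delta>0$ \cite[Proposition 1.3]{BMM}. By its construction, $g$ is continuous on the closed segment, while its formula is usually defined only in the interior. This is the situation we study.

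A \emph{formula} is built from the variable and real constants by the four arithmetic operations and $\exp$, $\log$, $\sin$, $\arctan$. It is \emph{defined} on an open interval if its denominators have no zeros there and the arguments of its logarithms are positive there. Its value is then a real-analytic function, called \emph{elementary}, and the derivative is again elementary. A continuous function on $[0,1]$ is called elementary if it is elementary on $(0,1)$. Following \cite{Str}, a formula is \emph{tame} on an interval if it is defined there and the arguments of its sines are bounded there.

Formulas given to an algorithm have rational constants; note that $\pi=4\arctan1$. We consider two problems for a class of functions. In both, the input is a formula defined on $(0,1)$ whose value $g$ is known to belong to the class.

\smallskip\noindent
{\boldmath$(i)$} The \emph{sign problem}: find which of the signs $-,0,+$ are taken by $g$ on $(0,1)$.

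\smallskip\noindent
{\boldmath$(ii)$} The \emph{error problem}, for $g$ continuous on $[0,1]$: given also $n$ and a rational $\eta>0$, find $E_n(g)$ to within $\eta$.

\smallskip
The undecidability theorems of Richardson \cite{Ri68}, Wang \cite{Wang} and Laczkovich \cite{La03} concern unbounded intervals, as does the recent one in \cite{CHN}. Wang's functions can be moved to a segment by substituting $1/x$ and multiplying by $e^{-1/x}$. The resulting functions are \emph{flat} at $0$, that is, their Taylor series vanish. So they have no limit $\alpha\ne0$, and the method does not apply to them. Their minimax errors, moreover, are computable. On the positive side, Schanuel's conjecture yields algorithms for real exponentiation \cite{MW} and for tame formulas \cite{Str}; see also \cite{La25}. Neither group of results settles the case of a well-behaved function given by a formula which is not tame.

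We measure good behaviour in two ways. The first is smoothness. Put
\[
e_0(t)=t,\quad e_{j+1}=\exp e_j,\qquad
\ell_0(y)=y,\quad \ell_{j+1}=\max(1,\log\ell_j),
\]
and let $\lambda_r=\ell_1\cdots\ell_{r-1}\ell_r^2$ for $r\ge1$. For a weight $\lambda\ge1$, let $\mathcal C_\lambda$ consist of those $g\in C^\infty[0,1]$ for which there is a constant $C$ with
\begin{equation}\label{class}
|g^{(n)}(x)|\le C^n\,n!\,\lambda(n)^n\qquad(n\ge1,\ 0\le x\le1).
\end{equation}
We write $\D_r=\mathcal C_{\lambda_r}$ and $\D_\infty=\bigcap_r\D_r$. The classes $\D_r$ decrease, and $\D_1$ lies in every Gevrey class of order greater than $1$. Replacing $\ell_r^2$ by $\ell_r$ gives Denjoy's quasianalytic classes. Since $\lambda_r$ is non-decreasing and $\lambda_r(y)/y$ is eventually decreasing, there is a constant $c_r$ with
\begin{equation}\label{slow}
\lambda_r(y)\le c_r\,\lambda_r(n)\max(1,y/n)\qquad(y,n\ge1).
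\end{equation}
By Leibniz's rule and (\ref{slow}), each $\D_r$ is a ring closed under differentiation. It contains the functions analytic on $[0,1]$.

The second is absence of oscillation. An analytic function $f$ on $(0,1)$ is \emph{non-oscillating at $0$} if, for every $s$ and every real polynomial $Q$, the function
\begin{equation}\label{Q}
Q\big(x,f(x),f'(x),\dots,f^{(s)}(x)\big)
\end{equation}
either vanishes identically or has no zeros on some interval $(0,\varepsilon)$. The definition at $1$ is symmetric. A \emph{Hardy field} is a field of germs of real functions at $+\infty$ which is closed under differentiation. Thus $f$ is non-oscillating at $0$ exactly when the germ of $f(1/t)$ lies in a Hardy field containing $\R(t)$.

We use the following five known results.

\begin{proposition}[Matiyasevich \cite{Mat}]\label{PMat}
There is a polynomial $R(k,y)$ with integer coefficients in $k,y_1,\dots,y_d$ and $4^{y_d}$ with two properties. For each $k\in\N$ the equation $R(k,y)=0$ has at most one solution $y\in\N^d$. No computable function of $k$ bounds these solutions.
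\end{proposition}

Let $S$ be the set of $k\ge1$ for which a solution exists. It is recursively enumerable. It is not decidable, since otherwise the solutions could be computed.

\begin{proposition}[see \cite{Ro83}]\label{PHardy}
Let $H$ be a Hardy field. The continuous real germs algebraic over $H$ form a real closed Hardy field. If a differentiable germ $y$ satisfies $y'=p(y)$ with $p\in H[Y]$, then $y$ generates a Hardy field over $H$.
\end{proposition}

\begin{proposition}[Ax \cite{Ax}; see also \cite{Ro76}]\label{PAx}
Let $K\subset\Omega$ be differential fields, both with field of constants $\C$. Let $u_j,v_j\in\Omega$ satisfy $v_j\ne0$ and $v_j'=u_j'v_j$ for $1\le j\le n$. If $K(u_1,v_1,\dots,u_n,v_n)$ has transcendence degree less than $n$ over $K$, then $\prod v_j^{m_j}$ is algebraic over $K$ for some integers $m_j$, not all zero.
\end{proposition}

\begin{proposition}[{van den Dries, Macintyre and Marker \cite[Section 5]{DMM}}]\label{PDMM}
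If a function definable in $\R_{\rm an,exp}$ has an asymptotic expansion $\sum_{n\ge0}a_nt^{-n}$ as $t\to+\infty$, then $\sum a_nx^n$ has a positive radius of convergence.
\end{proposition}

Here $\R_{\rm an,exp}$ is the real field with $\exp$ and all restricted analytic functions. The value of a tame formula is definable in it.

\begin{proposition}[Strzebo\'nski \cite{Str}]\label{PStr}
Assume Schanuel's conjecture. Then there is an algorithm which, given a formula with rational constants and an interval with rational end-points on which the formula is tame, finds its zero set and hence the signs which it takes there.
\end{proposition}

We call the task of finding these signs the \emph{tame sign problem}. Schanuel's conjecture enters through Richardson's zero test \cite{Ri97}, and we use it nowhere else.

\section{The boundary between undecidable and decidable inequalities}

We begin with the lower bound.

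\begin{theorem}\label{T1}
For every $r\ge1$ there is one formula in $k$ and $x$, with rational constants, which for each integer $k\ge1$ defines a function $g_k\in\D_r$ with $g_k(0)=g_k(1)=1$, such that:

\smallskip\noindent
{\boldmath$a)$} if $k\notin S$, then $1-2^{-k}\le g_k\le1$, so that $E_n(g_k)\le2^{-k}$ for all $n$;

\smallskip\noindent
{\boldmath$b)$} if $k\in S$, then $\min g_k\le-2^k$, and $E_n(g_k)\ge2^k$ for all $n\le k$.

\smallskip\noindent
Hence the sign problem for $\D_r$ is undecidable. The error problem for $\D_r$ is unsolvable, even when $n$ and $\eta$ are fixed.
\end{theorem}

\noindent{\bf Proof.}
Put $W(k,y)=\exp\big(b(k+y_1+\dots+y_d)\big)$, where $b\ge4$ is a large integer independent of $k$. Substitute $y_j=y_j(t)=t\sin^2(t^{3j})$ in $R$ and $W$, and define
\[
\Delta_k(t)=R^2+d\,W^2\sum_{j=1}^d\sin^2(\pi y_j)+t\,W^{-4}+e^{2-t}\qquad(t\ge1),
\]
\[
B_k(t)=\exp\Big(-e_{r+2}(t+k)\big(8\Delta_k(t)-1\big)\Big),\qquad
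g_k(x)=1-(1-x)B_k(1/x).
\]
Two facts are proved in the Appendix.

\smallskip\noindent
{\boldmath$1^0$} The set $\{t\ge1:\Delta_k(t)<1/4\}$ is bounded and disjoint from $[1,2]$. It is empty if $k\notin S$. If $k\in S$, then $\Delta_k(t_*)\le1/16$ for some $t_*\ge12k$.

\smallskip\noindent
{\boldmath$2^0$} The function $B_k(1/x)$, given the value $0$ at $x=0$, belongs to $\D_r$ and is flat at $0$.

\smallskip
By $2^0$ we have $g_k\in\D_r$ and $g_k(0)=g_k(1)=1$. Wherever $\Delta_k(t)\ge1/4$ we have $0<B_k(t)\le2^{-k}$. This proves $a)$, and it shows that $|g_k-1|\le1$ on $[1/2,1]$ for every $k$.

Let $k\in S$. Then $B_k(t_*)\ge e^{t_*/2}\ge400^k$, so $1-g_k(1/t_*)\ge400^k/2$. This gives the bound for the minimum. Let $\deg P\le k$ and $E=\max|g_k-P|$. Then $|P-1|\le E+1$ on $[1/2,1]$. By Chebyshev's bound for the growth of a polynomial outside a segment, $|P-1|\le(3+\sqrt8)^k(E+1)$ on $[0,1]$. Evaluating at $1/t_*$ gives
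\[
400^k/2\le E+6^k(E+1)\le2\cdot6^k(E+1),
\]
so $E\ge2^k$. An algorithm for either problem would therefore decide whether $k\in S$ for all large $k$, which is impossible. $\Box$

\begin{remark}
This strengthens Theorem 2.1 of \cite{BMM} in two respects. That theorem concerns one way of finding extremes, through the zeros of a derivative, whereas Theorem \ref{T1} excludes every way of estimating the error. Also, every $g_k$ meets the end-point condition of the method, with $\alpha=\beta=1$.

For $k\notin S$, the pair $P=1$, $\delta=1/2$ is a correct certificate for $g_k>0$. Yet any sound, recursively axiomatized theory fails to prove $g_k\ge0$ for infinitely many such $k$, because the complement of $S$ is not recursively enumerable. It matters that the constant $C$ in (\ref{class}) is not part of the input. When such bounds are supplied, maxima can be computed; see \cite{KMRZ}.
\end{remark}

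We turn to the opposite direction. Oscillating parts of a formula may cancel, as they do in
\[
\log\Big(2+\sin\frac1x\Big)+\log\Big(2-\sin\frac1x\Big)-\log\Big(3+\cos^2\frac1x\Big).
\]
The next theorem says that they can always be removed when the function itself does not oscillate.

\begin{theorem}\label{T2}
An elementary function $f$ on $(0,1)$ is non-oscillating at $0$ if and only if, on some interval $(0,\varepsilon)$, it is the value of a tame formula. If $f$ has a formula with rational constants, the tame formula can be chosen with rational constants.
\end{theorem}

\noindent{\bf Proof.}
We use the variable $t=1/x$ and regard $f$ as a germ at $+\infty$. The germs of complex-valued real-analytic functions form an integral domain. Its fraction field $\Omega$ is a differential field with constants $\C$. Let $\mathcal T$ be the set of germs of formulas which are tame on some half-line. For the last assertion of the theorem, we allow only rational constants in $\mathcal T$; the proof is the same.

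Let $H\supset\R(t)$ be maximal among Hardy fields of analytic germs. A continuous germ algebraic over $H$ is eventually a simple root of a polynomial with analytic coefficients, so it is analytic. By Proposition \ref{PHardy}, $H$ is therefore real closed. By the same proposition, it is closed under $\exp$, $\arctan$ and logarithms of positive elements. A bounded $u\in H$ has a limit $c$, and $y=\tan\frac{u-c}2$ satisfies $y'=\frac12u'(1+y^2)$. Hence $y\in H$, and so $\sin u\in H$. It follows that $\mathcal T$ is a subfield of $H$. This proves the ``if'' part.

Now let $f$ be non-oscillating. By Zorn's lemma we may choose $H$ with $f\in H$. Put $K=H(i)$ and $L=\mathcal T(i)$. The field $K$ is algebraically closed. We have to prove that $f\in L$. For an analytic germ $w$ the following hold.

\smallskip\noindent
{\boldmath$a)$} If $e^w\in K$, then $w\in K$ and $\operatorname{Im}w$ is bounded. If $e^w\in L$, then $w\in L$.

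\smallskip\noindent
{\boldmath$b)$} If $w\in L$ and $\operatorname{Im}w$ is bounded, then $e^w\in L$.

\smallskip\noindent
For $a)$, write $e^w=p+iq$. Then $\operatorname{Re}w=\frac12\log(p^2+q^2)$. Up to an integer multiple of $\pi$, $\operatorname{Im}w$ equals $\arctan(q/p)$ if $p\ne0$, and $\pi/2$ if $p=0$. Statement $b)$ is Euler's formula. Together they show that $L$ contains all $m$-th roots of its elements, for every $m$.

The formula for $f$ gives a tower $L=F_0\subset F_1\subset\dots\subset F_n\subset\Omega$ with $f\in F_n$ and
\[
F_j=F_{j-1}(u_j,v_j),\qquad v_j=e^{u_j},
\]
where $u_j$ is an analytic germ and one of $u_j,v_j$ belongs to $F_{j-1}$. Call the other one $\theta_j$. For a subformula $\sin u$ we take $u_j=iu$. For $\arctan u$ we take $u_j=2i\arctan u$, so that $v_j=(1+iu)/(1-iu)$. We prove by induction on $j$ that:

\smallskip\noindent
{\boldmath$c)$} $\theta_j$ is algebraic over $F_{j-1}$ or transcendental over $KF_{j-1}$;

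\smallskip\noindent
{\boldmath$d)$} $F_j\cap K=L$.

\smallskip\noindent
Statement $d)$ is clear for $j=0$. Let $j\ge1$ and $F=F_{j-1}$. If $\theta_j$ is transcendental over $KF$, then $F(\theta_j)\cap KF=F$, and both statements follow.

Suppose that $\theta_j$ is algebraic over $KF$. Let $J$ be the set of $l<j$ for which $\theta_l$ is transcendental over $KF_{l-1}$. Then $KF_j$ has transcendence degree $|J|$ over $K$. By Proposition \ref{PAx} there are integers $m_l$, not all zero, such that
\[
w=\sum_{l\in J\cup\{j\}}m_lu_l\quad\text{satisfies}\quad e^w\in K.
\]
By $a)$, $w\in K$ and $\operatorname{Im}w$ is bounded. If $l$ is the largest index with $m_l\ne0$, then both $u_l$ and $v_l$ are algebraic over $KF_{l-1}$. Thus $l\notin J$, which means that $m_j\ne0$. There are two cases.

If $v_j\in F$, then $e^w\in F\cap K=L$. By $a)$ we get $w\in L$. Hence $u_j\in F$ and $F_j=F$, so $c)$ and $d)$ hold.

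If $u_j\in F$, then $w\in F\cap K=L$. By $b)$ we get $e^w\in L$, and hence $v_j^{m_j}\in F$. This proves $c)$. As $F$ contains the roots of unity, $F_j/F$ is a cyclic Galois extension. Put $L'=F_j\cap K$. By $c)$, the elements $\theta_l$ with $l\in J$ form a transcendence basis of $F_j$ over $L$, and they are algebraically independent over $K$. So no element of $L'$ is transcendental over $L$. Since $K$ is algebraically closed, $L'$ is precisely the set of elements of $F_j$ algebraic over $L$. The Galois group of $F_j/F$ therefore acts on $L'$, with fixed field $L'\cap F=L$. Thus $L'/L$ is a finite cyclic extension. By Kummer theory it is generated by a root of an element of $L$. All such roots lie in $L$, so $L'=L$. This proves $d)$.

Finally $f\in F_n\cap K=L$. Since $f$ is real, $f\in\mathcal T$. $\Box$

\begin{remark}
The ``if'' part is classical; compare \cite{Hardy,Bos,Ro83}. As far as we know, the converse is new. The use of Ax's theorem on elementary towers follows Rosenlicht \cite{Ro76}.
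\end{remark}

\begin{theorem}\label{T3}
Every elementary function in $\D_\infty$ is non-oscillating at both end-points and analytic on the closed segment $[0,1]$.
\end{theorem}

\noindent{\bf Proof.}
Two further facts are proved in the Appendix.

\smallskip\noindent
{\boldmath$3^0$} Let $\varphi=f-h$, where $f$ is elementary on $(0,1)$ and $h$ is analytic at $0$. If the germ of $\varphi$ at $0+$ is not zero, then there is an $m\ge1$ such that $\sup_{0<x\le1/t}|\varphi(x)|\ge1/e_m(t)$ for all large $t$.

\smallskip\noindent
{\boldmath$4^0$} If $\varphi$ satisfies the bounds defining $\D_r$ on a segment $[0,a]$ and is flat at $0$, then $\sup_{0<x\le1/t}|\varphi(x)|=o\big(1/e_r(t)\big)$.

\smallskip
Let $f\in\D_\infty$ be elementary. Each function (\ref{Q}) is elementary and belongs to $\D_\infty$. If it is flat at $0$, then it vanishes identically, by $3^0$ with $h=0$ and $4^0$ with $r=m$. If it is not flat, then it has no zeros on some $(0,\varepsilon)$. So $f$ is non-oscillating at $0$.

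By Theorem \ref{T2} and Proposition \ref{PDMM}, the Taylor series of $f$ at $0$ converges near $0$ to an analytic function $h$. The difference $f-h$ is flat, and on some $[0,a]$ it satisfies the bounds of every $\D_r$. By $3^0$ and $4^0$ again, $f=h$ near $0$. The same argument applies to $f(1-x)$. $\Box$

\begin{remark}
The class $\D_\infty$ is not quasianalytic. Indeed, $\sum_q1/(q\lambda_r(q))<\infty$ for each $r$. So we can choose $a_r>0$ such that the decreasing sequence $1/\mu_q=\sum_ra_r/(q\lambda_r(q))$ is summable. The Denjoy--Carleman theorem gives a non-zero flat function with $|\varphi^{(n)}|\le C^n\mu_1\cdots\mu_n$, and this function lies in $\D_\infty$. By Theorem \ref{T3}, no such function is elementary.
\end{remark}

\begin{theorem}\label{T4}
For the class of functions which are non-oscillating at both end-points, the sign problem is Turing equivalent to the tame sign problem, and the error problem is reducible to it. In particular, under Schanuel's conjecture both problems are solvable for this class.
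\end{theorem}

\noindent{\bf Proof.}
By Theorem \ref{T2}, the tame sign problem becomes a special case of the sign problem for this class after an affine change of variable.

Conversely, suppose that we have an oracle for the tame sign problem. Take a formula $\Phi$ with rational constants, a rational $\varepsilon\in(0,1/2)$ and an integer $N\ge1$. We can test whether $\Phi$ is defined on $(0,\varepsilon)$ with all sine arguments in $(-N,N)$. To do so, go through the subformulas from the inside outwards. Ask for the signs of each denominator, of each argument of a logarithm, and of $N^2-u^2$ for each sine argument $u$. Stop at the first failure. In this way every question concerns a formula already known to be tame.

Let $g$ be the input. Enumerate the triples $(\Phi,\varepsilon,N)$ which pass the test. For each of them, $g-\Phi$ is tame on $(\varepsilon/2,\varepsilon)$, so we can ask whether it vanishes identically there. By Theorem \ref{T2}, the answer is positive for some triple. For that triple, $g=\Phi$ on all of $(0,\varepsilon)$ by analytic continuation. In the same way we find a tame formula for $g$ on an interval $(1-\varepsilon',1)$. The original formula is tame on $(\varepsilon/2,1-\varepsilon'/2)$. Three more questions now solve the sign problem.

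Let $g$ be continuous on $[0,1]$. Using the same three formulas, search for a polynomial $p$ with rational coefficients such that $(\eta/2)^2-(g-p)^2>0$ on $(0,1)$. One exists by the Weierstrass theorem. Then $|E_n(g)-E_n(p)|\le\eta/2$, and $E_n(p)$ is an algebraic number which Tarski's algorithm computes. $\Box$

\begin{remark}
Theorem \ref{T4} extends Proposition \ref{PStr} by replacing a condition on the formula with a condition on the function. This condition cannot be restricted to derivatives of bounded order.

To see this, fix $s$ and put $h=\sum_{j=1}^{s+1}\exp(x^j)$. The summands have a non-zero Wronskian, so each lies in $\R(x,h,\dots,h^{(s)})$. They are algebraically independent over $\R(x)$, by their growth at infinity. Hence $x,h,\dots,h^{(s)}$ are algebraically independent. The function $f=hg_k$ has the same Taylor series at $0$ as $h$, and it is analytic at $1$. So for this $s$ and every $Q\ne0$, the function (\ref{Q}) has only finitely many zeros in $[0,1]$. Nevertheless, $hg_k\ge0$ holds exactly when $k\notin S$.
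\end{remark}

We can now answer the question of smoothness for all weights which are logarithmico-exponential functions in the sense of Hardy \cite{Hardy}.

\begin{theorem}\label{T5}
Let $\lambda\ge1$ be a logarithmico-exponential function on $[1,\infty)$.

\smallskip\noindent
{\boldmath$a)$} If $\lambda\ge\lambda_r$ eventually, for some $r$, then neither the sign problem nor the error problem for $\mathcal C_\lambda$ is solvable.

\smallskip\noindent
{\boldmath$b)$} Otherwise, every elementary function in $\mathcal C_\lambda$ is analytic on $[0,1]$, and under Schanuel's conjecture both problems for $\mathcal C_\lambda$ are solvable.
\end{theorem}

\noindent{\bf Proof.}
In case $a)$ we have $\D_r\subset\mathcal C_\lambda$, and Theorem \ref{T1} applies. Any two logarithmico-exponential functions are eventually comparable \cite{Hardy}. So in case $b)$ we have $\lambda\le\lambda_r$ eventually, for each $r$. Then $\mathcal C_\lambda\subset\D_\infty$, and Theorems \ref{T3} and \ref{T4} apply. $\Box$

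\medskip
An irregular weight need not be comparable with the weights $\lambda_r$. We leave this case open.

\begin{problem}
Describe all non-decreasing weights $\lambda$ for which $\mathcal C_\lambda$ contains a non-zero elementary function flat at $0$. Is the sign problem undecidable for each of them?
\end{problem}

\section*{The Appendix}

\noindent{\boldmath$1^0$}
The majorant $W$ and the curve $y(t)$ are variants of Richardson's devices \cite{Ri68}. We add the term $tW^{-4}$ and use the uniqueness of solutions, in order to confine the small values of $\Delta_k$ to a bounded set.

For all large $b$, the derivatives $\partial R/\partial y_j$ at $(k,y^*)$ are bounded in modulus by $W(k,y)$ whenever $k\ge1$, $y\in[0,\infty)^d$ and $\max_j|y_j^*-y_j|\le1$.

\smallskip\noindent
{\boldmath$a)$} Suppose that $\Delta_k(t)<1/4$. The term $e^{2-t}$ forces $t>2$. Let $n\in\N^d$ be a lattice point nearest to $y=y(t)$. Then $|y_j-n_j|\le\frac12|\sin\pi y_j|$. By the mean value theorem and the Cauchy--Schwarz inequality,
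\[
|R(k,n)|\le|R(k,y)|+\frac W2\sum_j|\sin\pi y_j|\le\frac32\sqrt{\Delta_k(t)}<1 .
\]
Since $R(k,n)$ is an integer, it is zero. So $k\in S$, and $n$ is the unique solution. Finally $t<W(k,y)^4\le e^{2bd}W(k,n)^4$, and this bound does not depend on $t$.

\smallskip\noindent
{\boldmath$b)$} Let $k\in S$, with solution $n$. Put $W_0=W(k,n)\ge e^{bk}$ and $T=W_0^3$. Then $T\ge n_j$ for all $j$, and $T\ge12k$. We take $b$ so large that also $T\ge16d\,8^d$ and $bd/T\le\log2$.

Put $t_0=T$, and define $t_1,\dots,t_d$ in turn. On $[t_{j-1},\,t_{j-1}+2T^{1-3j}]$ the function $t^{3j}$ increases by more than $\pi$. So $y_j$ takes there both the value $0$ and a value at least $T$. Choose $t_j$ in this segment with $y_j(t_j)=n_j$.

Let $t_*=t_d$. Then $0\le t_*-t_j\le4T^{-3j-2}$ for $0\le j\le d$, and in particular $t_*\in[T,2T]$. On this segment $|y_j'|\le1+3jt^{3j}\le4d\,8^dT^{3j}$. Hence
\[
|y_j(t_*)-n_j|\le16d\,8^dT^{-2}\le1/T .
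\]
At $t_*$ we therefore have $W_0/2\le W\le2W_0$ and $|R|\le dW_0/T$. Thus
\[
\Delta_k(t_*)\le(1+4\pi^2)d^2W_0^{-4}+32W_0^{-1}+e^{2-T}.
\]
Since $W_0\ge e^b$, this is at most $1/16$ for large $b$, uniformly in $k$.

\bigskip\noindent{\boldmath$2^0$}
Fix $k$ and let $t\to+\infty$. By $1^0$ we may assume that $8\Delta_k(t)-1\ge1$. The functions $\Delta_k$ and $B_k$ are entire. On the disc $|z-t|\le t^{-3d}$ the imaginary parts of the $z^{3j}$ are bounded. So $y_j'(z)=O(t^{3j})$ and $y_j(z)=y_j(t)+O(1)$ there. It follows that $|\Delta_k(z)|\le e^{O(t)}$ on this disc. By Cauchy's estimate,
\begin{equation}\label{A1}
\Delta_k(z)=\Delta_k(t)+o(1)\qquad\text{for }|z-t|\le1/e_2(t).
\end{equation}
Put $m=r+2$, $s=t+k$, $A=e_m(s)$ and
\[
\rho=\frac1{s\,e_1(s)\cdots e_{m-1}(s)}\le\frac1{e_2(t)} .
\]
Let $|z-t|\le\rho$ and $s\ge2^m$. Using $|e^\zeta-1|\le2|\zeta|$ for $|\zeta|\le1$, we obtain by induction
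\[
|e_j(z+k)-e_j(s)|\le2^j\rho\,e_1(s)\cdots e_j(s)\qquad(0\le j\le m).
\]
In particular $e_m(z+k)=A(1+o(1))$. With (\ref{A1}), this gives
\[
e_m(z+k)\big(8\Delta_k(z)-1\big)=A\big(8\Delta_k(t)-1\big)\big(1+o(1)\big).
\]
So $|B_k(z)|\le e^{-A/2}$ for $|z-t|\le\rho$, when $t$ is large.

Inversion maps the disc of radius $\rho/(2t^2)$ about $x=1/t$ into this disc. Since $\ell_j(A)=e_{m-j}(s)$, for large $t$ we have
\[
2t^2/\rho\le2\,\ell_1(A)\cdots\ell_{r+1}(A)\,\ell_{r+2}(A)^3\le\lambda_r(A).
\]
We apply Cauchy's estimate, then (\ref{slow}) and the inequality $\max(1,y)\le e^{y/2}$ with $y=A/n$. The result is
\[
\Big|\frac{d^n}{dx^n}B_k(1/x)\Big|\le n!\,\lambda_r(A)^ne^{-A/2}\le c_r^n\,n!\,\lambda_r(n)^n\qquad(n\ge1)
\]
on an interval $(0,x_0]$ which does not depend on $n$. The first bound also holds for $n=0$, and for each fixed $n$ it tends to $0$ as $x\to0$. So the extension is smooth and flat at $0$. It is analytic on $[x_0,1]$, and hence belongs to $\D_r$.

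\bigskip\noindent{\boldmath$3^0$}
Let $\Omega$ be the field from the proof of Theorem \ref{T2}. Call $\psi\in\Omega$ \emph{moderate} if for every $j$ there is an $m$ with the following property. For all large $t$, every segment of length $1/e_j(t)$ in $[t,t+1]$ contains a segment of length $1/e_m(t)$ on which $\psi$ has no poles and $|\psi|\le e_m(t)$.

The number $m$ may always be increased. By passing to subsegments in turn, we can bound finitely many moderate germs on the same segment. So the moderate germs form a ring.

Start with the field of germs meromorphic at $\infty$. It contains $\C(t)$ and $h(1/t)$, and its elements are moderate. We reach a field containing $\varphi(1/t)$ by finitely many extensions $F\subset F(\theta)$ of differential fields. Here $\theta$ is one of
\[
e^u,\qquad e^{iu},\qquad\log u,\qquad\arctan u,
\]
and $u\in F$ is a real analytic germ. We claim that if all elements of $F$ are moderate, then so are all elements of $F(\theta)$. Applied to $1/\varphi(1/t)$, this proves $3^0$.

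The germ $\theta$ is moderate, because $e^u\le e^{|u|}$ and $|\log u|\le u+1/u$, while the other two germs are bounded. In the first two cases $1/\theta$ is moderate as well. So all elements of $F[\theta]$ are moderate. This settles the claim when $\theta$ is algebraic over $F$.

Let $\theta$ be transcendental. It suffices to treat $1/p$, where $p\in F[\theta]$ is monic and irreducible, of degree $n\ge1$. The derivative $p'$ with respect to $t$ lies in $F[\theta]$. We use a standard argument from the theory of integration in finite terms \cite{Ro72}. Suppose that $p$ divides $p'$. In the last two cases $\theta'\in F$, so $\deg p'<n$. Then $p'=0$ and $p\in\C$, which is impossible. In the first two cases $\theta'=w\theta$ with $w\in F$, so $p'=nwp$. Then $p/\theta^n$ is constant, so $p=\theta$, and this case is already settled.

We may therefore assume that $ap+bp'=1$ with $a,b\in F[\theta]$. Inside a given segment of length $1/e_j(t)$, choose $[s,s+1/N]$, with $N=e_m(t)$, on which $a,b,p,p',p''$ are bounded in modulus by $N$. Then $|p(s)|+|p'(s)|\ge1/N$. Put $\tau=1/(2N^2)$. Either $|p(s)|\ge1/(2N)$, or Taylor's formula gives
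\[
|p(s+\tau)-p(s)|\ge\frac\tau{2N}-\frac{N\tau^2}2=\frac1{8N^3}.
\]
In both cases $|p|\ge1/(16N^3)$ at one of the points $s$, $s+\tau$. Since $|p'|\le N$, we have $|p|\ge1/(32N^3)$ on the segment of length $1/(32N^4)$ which starts at that point. For large $t$ we have $32N^4\le e_{m+1}(t)$. So $1/p$ is moderate.

\bigskip\noindent{\boldmath$4^0$}
We use Bang's argument \cite{Bang}; see also \cite{NSV}. By (\ref{slow}),
\[
\lambda_r(n)^n\le c_r^n\,\frac{n^n}{n!}\prod_{q\le n}\lambda_r(q)\le(ec_r)^n\prod_{q\le n}\lambda_r(q).
\]
After dividing $\varphi$ by a constant, we may thus assume that $|\varphi^{(n)}|\le M_n$ for all $n\ge0$, where $M_n=\mu_1\cdots\mu_n$ and $\mu_q=Cq\lambda_r(q)$. Put
\[
\psi(x)=\max_{j\ge0}\frac{|\varphi^{(j)}(x)|}{2^jM_j}.
\]
The $j$-th term is at most $2^{-j}$, so $\psi$ is continuous. Also $\psi(0)=0$. Let $x_q$ be the largest $x\le a$ such that $\psi\le2^{-q}$ on $[0,x]$.

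Suppose that $x_n<a$, and let $q>n$. Then $\psi(x_{q-1})=2^{1-q}$, and the maximum is attained at some $j<q$. Between $x_q$ and $x_{q-1}$ the function $\varphi^{(j)}/(2^jM_j)$ changes by at least $2^{-q}$. Its derivative there is bounded by $2\mu_{j+1}\psi\le4\mu_q2^{-q}$. So $x_{q-1}-x_q\ge1/(4\mu_q)$. For large $y$, the derivative of $-1/\ell_r(y)$ is $1/(y\lambda_r(y))$. Summing over $q>n$, we obtain
\[
x_n\ge c/\ell_r(n+1)
\]
for all large $n$, with a constant $c>0$. Taking $c\le a$ makes this true when $x_n=a$ as well.

For $n=\lfloor e_r(ct)\rfloor-1$ it follows that $x_n\ge1/t$. So $|\varphi|\le4\cdot2^{-e_r(ct)}$ on $[0,1/t]$. This bound is $o(1/e_r(t))$, because $e_r(ct)\ge2e_{r-1}(t)$ for large $t$ and $2\log2>1$.

\end{document}
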